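# The Golden Ratio Is the Limit of Threshold Schedules for Submodular Maximization on Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to summarize a stream is to fix a threshold for every position in advance, and to keep the first $k$ elements whose marginal gain clears their threshold. Norouzi-Fard et al. (2018) proved that the best of several such rules beats the ratio $1/2$ for monotone submodular maximization in random order, by a margin of $8\cdot10^{-14}$. Later algorithms reach $1-1/e$, but they adapt their acceptance rules to the data. How good can a schedule fixed in advance be? We show that, as $k\to\infty$, the answer is exactly $(\sqrt5-1)/2\approx0.618$. One explicit schedule attains this ratio on every instance, given only the optimum value. On one explicit instance, no schedule does better, even a randomized one designed for that instance. The gap to $1-1/e$ is caused entirely by valuable single elements. Without them, our schedule attains $1-1/e$, and the known $p$-pass threshold algorithm keeps its guarantee when compressed into one pass.

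## 1 Introduction

Many data summarization tasks ask for $k$ elements of a stream that maximize a monotone submodular function $f$. Suppose that the optimum value OPT is known. Keeping the elements whose marginal gain is at least $\mathrm{OPT}/(2k)$ gives a $1/2$-approximation (Badanidiyuru et al., 2014). Norouzi-Fard et al. (2018) showed that no constant threshold does better, even in random order. Their algorithm SALSA gets past $1/2$ by lowering the threshold at a predetermined point of the stream.

For large $k$, SALSA returns the best of a few runs of the following form. A **schedule** is a sequence $\theta_1,\dots,\theta_n\ge0$, possibly random, chosen independently of the arrival order. The $i$-th element $e$ is added to the solution $S$ if
$$|S|<k\quad\text{and}\quad f(e|S)\ge\theta_i\cdot\mathrm{OPT}/k .$$
A schedule is a price list published before the stream starts. It stores only its solution, makes one query per element, and never revokes a decision.

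The ratio proved for SALSA is $1/2+8\cdot10^{-14}$. Subsequent work reached $1-1/e$ with other kinds of algorithms, and to our knowledge the power of schedules was never determined. Can a well-chosen schedule match $1-1/e$?

It cannot. Let $\varphi=(1+\sqrt5)/2$, so that $1/\varphi\approx0.618<1-1/e\approx0.632$.

**Theorem 1.1.** *For all $k\ge2$ and $n\ge k^2$, there is a monotone submodular function on $n$ elements on which every schedule has expected value at most $(1/\varphi+1/k)\,\mathrm{OPT}$ in random order.*

Our main result is a schedule, GOLDEN, that meets this bound.

**Theorem 1.2 (Main Theorem).** *For every monotone submodular function, the expected value of GOLDEN in random order is at least $(1/\varphi-O(k^{-1/3}))\,\mathrm{OPT}$. The hidden constant is absolute.*

The function in Theorem 1.1 does not depend on the schedule, and GOLDEN depends on the function only through OPT. So, in the worst case, knowing all of $f$ is worth no more to the designer of a schedule than knowing this one number. Appendix D removes the knowledge of OPT by the usual parallel guessing.

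The hard function has one element that carries over half of the optimum. Some such concentration is necessary. Norouzi-Fard et al. also gave an algorithm P-PASS, which uses the threshold $(p/(p+1))^i$ in the $i$-th of $p$ passes. Let STAIRCASE be the schedule that uses the same thresholds on $p$ consecutive blocks of a single pass.

**Theorem 1.3.** *Suppose that $f(e)\le\delta\cdot\mathrm{OPT}$ for every element $e$. Then, in random order and in expectation:*

*(a) GOLDEN is a $(1-1/e-O(\sqrt\delta))$-approximation;*

*(b) for every $p\ge1$, STAIRCASE is a $(1-(p/(p+1))^p-O(\sqrt\delta))$-approximation.*

The ratio in (b) is that of P-PASS. For $p=2$, STAIRCASE is the HIGH-LOW THRESHOLD subroutine of SALSA with thresholds $2/3$ and $4/9$ and a switch near the middle of the stream. On these instances, it alone obtains the two-pass ratio $5/9$.

**Related work.** Agrawal et al. (2019) obtained $1-1/e-\varepsilon$ in random-order streams for large $k$. Liu et al. (2021) reduced the memory to $O(k/\varepsilon)$ and showed that low-memory algorithms cannot beat $1-1/e$. Both algorithms compare elements within windows and keep candidates beyond a single solution.

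The closest recent work is by Abdi et al. (2026). They obtain $1-1/e-O(\log k/\sqrt k)$ with irrevocable decisions and without knowing OPT, using a price that rises with each acceptance. Theorem 1.1 shows that some such feedback is necessary, and Theorem 1.2 gives its exact worth. Liu and Vondrák (2019) proved that $1-(p/(p+1))^p$ is optimal for $p$ thresholds when each is applied to the whole input. Precommitted threshold curves have also been studied for selecting a single item (Correa et al., 2021; Feng et al., 2026). There, too, a basic obstacle is that a mediocre item can pre-empt a valuable one.

We borrow several ideas. The distinction between dense and non-dense optima, and the use of abundant decoys, come from Norouzi-Fard et al. Conditioning only on accepted elements comes from Agrawal et al. and Liu et al. (2021). Abdi et al. track the time during which an element would have been accepted, as we do. Splitting a gain into price and surplus is standard (e.g., Ehsani et al., 2018).

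## 2 Preliminaries

The ground set has $n\ge k$ elements. The function $f$ is monotone and submodular with $f(\emptyset)=0$, and $f(X|Y)=f(X\cup Y)-f(Y)$. We fix an optimal solution $\mathcal O$ with exactly $k$ elements and scale $f$ so that $\mathrm{OPT}=1$. We write $x_+=\max(x,0)$.

A **curve** is a nonincreasing function $\tau:[0,1]\to(0,\infty)$. It defines a schedule as follows: draw $n$ independent uniform numbers from $[0,1]$, and let $\theta_i$ be the value of $\tau$ at the $i$-th smallest. These numbers can be generated in increasing order with constant memory. Since the stream is in random order, we may equivalently assume that each element $e$ arrives at an independent uniform time $t_e$ and faces the threshold $\tau(t_e)/k$.

STAIRCASE is given by the curve equal to $(p/(p+1))^i$ on $((i-1)/p,\,i/p]$, and to $p/(p+1)$ at $0$.

## 3 Overview of GOLDEN

GOLDEN follows a hyperbola, replaced on the first half of the stream by its tangent:
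$$L=\frac{1}{\varphi\sqrt5}=\frac{5-\sqrt5}{10}\approx0.2764,\qquad
\tau(t)=\begin{cases}4L(1-t),& t\le1/2,\\ L/t,& t\ge1/2.\end{cases}$$

> **Algorithm 1: GOLDEN**
> 1. $S:=\emptyset$
> 2. **for** each element $e$ of the stream, arriving at time $t_e$:
> 3. &emsp;**if** $|S|<k$ and $f(e|S)\ge\tau(t_e)\cdot\mathrm{OPT}/k$, **then** $S:=S\cup\{e\}$
> 4. **return** $S$

We explain this choice here and give the proofs in Appendix A. Call $1-f(S)$ the *loss*.

**Case: $S$ does not fill up.** Consider an element of $\mathcal O$ whose final marginal gain is $x/k$. It can be rejected only before the curve falls to $x$, which happens by time $L/x$. Its expected contribution to the loss is therefore at most $L/k$, and the total loss is at most about $L$.

**Case: $S$ fills up and $\mathcal O$ is not dense.** Whenever the loss exceeds $\tau(t)$, elements of $\mathcal O$ arrive with gains above the threshold. Their surplus reduces the excess loss at relative rate $1/(1-t)$. The tangent ensures that the curve never falls faster than this. If all elements are small, the loss upon filling up is then at most about $\tau\ln(1/\tau)\le1/e$.

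**Case: $\mathcal O$ is dense.** Suppose that a few elements carry much of the optimum. The two cases above can no longer be treated separately, because an instance can offer decoys that fill $S$ precisely when the valuable elements are late. The loss is then a convex function of the value that has not yet arrived, so its mean is not enough to bound it. We control a moment of order $\varphi$ instead, and this turns out to be tight.

## 4 Conclusion

For large $k$, a single threshold schedule achieves $1/\varphi$ and no more, whereas prices that react to acceptances achieve $1-1/e$. Two questions remain. Our guarantee is asymptotic, and we do not know whether $1/\varphi$ is attainable for every $k$. Also, Theorem 1.1 concerns one run, and the best of a bounded number of schedules run in parallel may do better.

## A Analysis of the Algorithm

For the analysis, let the algorithm ignore the cardinality constraint. Let $S_t$ be the set accepted up to and including time $t$, and let $y_t=1-f(S_t)$. Let $T$ be the first time at which $|S_t|=k$, or $T=1$ if there is none. The true output is $S_T$, and the run is *full* if $|S_T|=k$.

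We condition on the arrival times of all elements outside $\mathcal O$. Our filtration records which elements of $\mathcal O$ have been accepted and when, but it does not record rejected arrivals. It determines $S_t$, and $T$ is a stopping time.

### A.1 Acceptance rates and runs that are not full

This subsection applies to any curve. For $o\in\mathcal O$, let $g_o(t)=k\,f(o|S_{t-})$. This is nonincreasing in $t$ and vanishes after $o$ is accepted. Call $o$ *eligible* at time $t$ if $g_o(t)\ge\tau(t)$. Let $E_o(t)$ be the set of times in $[0,t]$ at which $o$ is eligible. Define
$$q_o(t)=1-|E_o(t)|,\qquad \lambda_o(t)=\frac{\mathbb 1[o\text{ is eligible at }t]}{q_o(t)}\quad(t<1).$$

**Lemma A.1.** *Each $o\in\mathcal O$ is accepted at rate $\lambda_o(t)$. Hence, for bounded predictable processes $h_o$,*
$$M_t=\sum_{o\in\mathcal O\cap S_t}h_o(t_o)-\int_0^t\sum_{o\in\mathcal O}h_o\lambda_o\,ds$$
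*is a martingale, and $\|M\|:=\sup_t|M_t|$ satisfies*
$$\mathbb E\|M\|\le2\Big(\mathbb E\sum_{o\in\mathcal O\cap S_1}h_o(t_o)^2\Big)^{1/2}.\tag{1}$$

*Proof.* Fix a feasible history up to time $t$. It determines all the sets $E_o(t)$. It occurs exactly when the accepted elements of $\mathcal O$ have the recorded times and every other $o\in\mathcal O$ has $t_o\notin E_o(t)$. This is a product condition. Given the history, the times of the unaccepted elements are therefore independent, and $t_o$ is uniform on a set of measure $q_o(t)$ that contains $(t,1]$. An arrival is accepted if and only if it is eligible, which gives the rate.

The process $M$ is then a compensated sum of jumps, so $\mathbb EM_1^2$ is the expected sum of the squared jumps. Doob's $L^2$ inequality gives (1). ∎

Put $\hat q_o=\max(q_o,1/4)$ and
$$N_t=\frac1k\sum_{o\in\mathcal O\setminus S_t}\frac1{\hat q_o(t)},\qquad \nu=\sup_t\,(N_t-1)_+ .$$

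**Lemma A.2.** $\mathbb E\nu\le8/\sqrt k$.

*Proof.* Until $o$ is accepted, $1/\hat q_o$ grows at rate at most $\lambda_o/\hat q_o$. When $o$ is accepted, its term disappears. Hence $N_t\le1-M_t$, where $M$ is the martingale of Lemma A.1 with $h_o=1/(k\hat q_o)\le4/k$. Apply (1). ∎

**Lemma A.3.** *Suppose that $t\tau(t)\le L'$ for all $t$ and that $\tau(0)\le4L'$. If the run is not full, then $y_T\le L'(1+\nu)$.*

*Proof.* Here $T=1$. Let $o\in\mathcal O\setminus S_1$ and $x=g_o(1)$. Since $o$ was rejected, $x<\tau(0)\le4L'$. If $o$ is ineligible at time $s$, then $x<\tau(s)$, and so $sx\le L'$. The ineligible times have measure $q_o(1)$, which gives $q_o(1)\,x\le L'$. The two bounds together say that $x\le L'/\hat q_o(1)$. By monotonicity and submodularity,
$$y_1\le\frac1k\sum_{o\in\mathcal O\setminus S_1}g_o(1)\le L'N_1 .\qquad∎$$

### A.2 Full runs

For the rest of Appendix A, $\tau$ is the curve of GOLDEN. It is continuous and satisfies:

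- $L\le\tau(t)\le\tau(0)=4L$, and $4L>1$;
- $t\tau(t)$ is nondecreasing and at most $L$;
- with $w=1/\tau$, we have $\kappa:=w'/w=\min\{1/(1-t),\,1/t\}$.

In particular, Lemma A.3 applies with $L'=L$.

**Lemma A.4.** *If $t<1$, $o\in\mathcal O\setminus S_t$ and $0\le x\le g_o(t)$, then*
$$x\le\frac{\tau(t)}{\hat q_o(t)}+(1-t)\,\lambda_o(t)\,(x-\tau(t))_+ .$$

*Proof.* The claim is clear if $x\le\tau(t)$. Otherwise, let $s\le t$ be the first time with $\tau(s)\le x$. Then $o$ is eligible throughout $[s,t]$, so $\lambda_o(t)=1/q_o(t)$ and $q_o(t)\le1-t+s$. Either $s=0$ or $x=\tau(s)$, and in both cases $sx\le t\tau(t)$. Therefore
$$q_o(t)\,x\le(1-t)x+t\tau(t)=\tau(t)+(1-t)(x-\tau(t)).$$
This proves the claim when $q_o(t)\ge1/4$.

Suppose that $q_o(t)<1/4$. If $x\le\tau(0)$, then $x\le4\tau(t)=\tau(t)/\hat q_o(t)$. If $x>\tau(0)$, then $s=0$ and $(1-t)\lambda_o(t)=1$, so the claim holds again. ∎

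**The dense part.** Fix $\delta>0$. Start from $D=\emptyset$, and add elements $o\in\mathcal O$ with $f(o|D)>\delta$ for as long as one exists. Then $|D|\le1/\delta$. Let
$$\eta=f(D),\qquad m=1-\eta,\qquad \varepsilon=|D|\,\tau(0)/k.$$
We split the loss using
$$u_t=1-f(S_t\cup D),\qquad X_t=\big(f(D|S_t)-\varepsilon\big)_+ .$$
Thus $y_t\le u_t+X_t+\varepsilon$, with $u_t\le m$ and $X_t\le\eta$.

The process $X$ is nonincreasing. If $d\in D$ is accepted at time $t$, then $X$ drops by exactly $j_d(t)=\min\{f(d|S_{t-}),X_{t-}\}$. Define
$$Z_t=w(0)\,\eta+\int_0^tw'X\,ds-\sum_{d\in D\cap S_t}w(t_d)\,j_d(t_d).$$
Then
$$w(t)X_t\le Z_t\le w(t)\,\eta.\tag{2}$$
The upper bound follows from $X\le\eta$. For the lower bound, note that $wX$ starts at or below $Z_0$, has the same drift as $Z$, and drops at least as much at every jump.

Finally, for $\theta>0$ let
$$\psi(m,\theta)=\begin{cases}m-\theta,&m\le\theta,\\ \theta\ln(m/\theta),&m\ge\theta.\end{cases}$$

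**Lemma A.5.** *There is a random variable $R\ge0$ with $\mathbb ER=O(|D|/k+\sqrt\delta+1/\sqrt k)$ such that every full run satisfies*
$$y_T\le\psi(m,\tau(T))+\tau(T)Z_T+R .$$

*Proof.* Let $\Delta_e=f(e|S_{t_e-})$. Integration by parts gives
$$w(T)\,y_T=w(0)+\int_0^Tw'y\,dt-\sum_{e\in S_T}w(t_e)\Delta_e.\tag{3}$$

For $o\in\mathcal O$, define
$$\bar g_o(t)=k\,f(o|S_{t-}\cup D),\qquad h_o=\frac{w\,(\bar g_o-\tau)_+}{k},\qquad H_t=\sum_{o\in\mathcal O}h_o(t)\lambda_o(t).$$
We have $\bar g_o\le\min(g_o,k\delta)$, and $\bar g_o=h_o=0$ for $o\in D$.

Let $M$ be the martingale of Lemma A.1 for these $h_o$. Each $h_o$ is at most $\delta/L$. Also $\sum_{o\in\mathcal O\cap S_1}\Delta_o\le f(\mathcal O)=1$ by submodularity, so $\sum_{o\in\mathcal O\cap S_1}h_o(t_o)\le1/L$. By (1), $\mathbb E\|M\|\le2\sqrt\delta/L$.

We bound the sum in (3) term by term:

- every accepted $e$ has $w(t_e)\Delta_e\ge1/k$;
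- an accepted $o\in\mathcal O\setminus D$ has $w(t_o)\Delta_o\ge1/k+h_o(t_o)$;
- an accepted $d\in D$ has $\Delta_d\ge j_d(t_d)$.

Since $|S_T|=k$, it follows that
$$\sum_{e\in S_T}w(t_e)\Delta_e\ge1-\frac{|D|}k+\sum_{d\in D\cap S_T}w(t_d)j_d(t_d)+\int_0^TH_t\,dt-\|M\|.\tag{4}$$

Next, submodularity gives $u_t\le\frac1k\sum_{o\in\mathcal O\setminus S_t}\bar g_o(t)$. Summing Lemma A.4 with $x=\bar g_o(t)$ yields
$$w(t)\,u_t\le1+\nu+(1-t)H_t .$$
Multiply by $\kappa$ and use $\kappa(1-t)\le1$ to get $w'u_t-H_t\le\kappa+\kappa\nu$. We also have $w'u_t-H_t\le\kappa wm$. Hence
$$w'u_t-H_t\le\kappa\min(wm,1)+\kappa\nu.\tag{5}$$

Substitute (4), (5) and $y\le u+X+\varepsilon$ into (3), and write $w(0)=w(0)m+w(0)\eta$. Since $\int_0^1\kappa\,dt=\ln4$,
$$w(T)\,y_T\le\Big[w(0)m-1+\int_0^T\kappa\min(wm,1)\,dt\Big]+Z_T+R_0,$$
where $R_0=|D|/k+\varepsilon/L+\nu\ln4+\|M\|$.

Change variables to $v=w(t)$. As $w(0)m<1$, the bracket equals
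$$\int_0^{w(T)}\min(m,1/v)\,dv-1=w(T)\,\psi(m,\tau(T)).$$
Multiply by $\tau(T)$ and take $R=\tau(0)R_0$. ∎

The next lemma controls the dense part, whether or not the run is full.

**Lemma A.6.** *For every $r\ge1$,*
$$\mathbb E[Z_T^r]\le C_r\,\eta^r,\qquad\text{where } C_r=\max_{0\le t\le1}\,(1-t)\,w(t)^r .$$
*In particular, $C_1=1/(4L)$ and $C_\varphi=\varphi^{-2}\,5^{\varphi/2}$.*

*Proof.* Call $d\in D$ *heavy* at time $t$ if $g_d(t)\ge\tau(0)$. A heavy element has been eligible since time $0$, so $\lambda_d(t)=1/(1-t)$. The other elements of $D$ have total marginal gain at most $\varepsilon$. The heavy ones therefore have total marginal gain at least $X_{t-}$, and so their values $j_d(t)$ also sum to at least $X_{t-}$.

By (2), $0\le wj_d\le Z$. For $0\le a\le Z$ we have $Z^r-(Z-a)^r\ge aZ^{r-1}$. Thus the drift of $Z^r$, including its compensated jumps, is at most
$$rZ^{r-1}w'X-\frac{Z^{r-1}wX}{1-t}=Z^{r-1}\,wX\,c(t)\le c(t)_+\,Z^r,$$
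where $c(t)=r\kappa(t)-1/(1-t)$ and the last step uses (2).

It follows that $Z_t^r\exp(-\int_0^tc_+)$ is a bounded supermartingale. Optional stopping gives
$$\mathbb E[Z_T^r]\le(w(0)\eta)^r\exp\Big(\int_0^1c_+\,dt\Big).$$

The function $c$ is the logarithmic derivative of $(1-t)w(t)^r$. It is nonnegative up to $t=r/(r+1)$ and negative afterwards. So the exponential equals $C_r/w(0)^r$. For $r=1$ the maximum is attained at $t=1/2$. For $r=\varphi$ it is attained at $t=1/\varphi$, where $w=\sqrt5$ and $1-t=\varphi^{-2}$. ∎

It remains to compare the bound of Lemma A.5 with these moments. For $\theta>0$ and $0\le z\le1/\theta$, let
$$\Lambda(z)=\psi(m,\theta)+(1-m)\,\theta z .$$
This function is affine in $z$. For every $a\in(0,1]$,
$$\psi(m,\theta)\le am-(1+\ln a)\,\theta.\tag{6}$$
For $m\ge\theta$, this is $\ln x\le x-1$ at $x=am/\theta$. For $m\le\theta$, it follows from $1-a\le-\ln a$. Taking $a=1/e$ and $a=1$ gives
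$$\Lambda(0)\le m/e,\qquad\Lambda(1/\theta)\le1-\theta.\tag{7}$$

### A.3 The dense case

**Lemma A.7.** *If $m\le0.6$, then for all $\theta>0$ and $z\in[0,1/\theta]$,*
$$\Lambda(z)\le F(z):=L+L\,(z/\sqrt5)^\varphi .$$

*Proof.* Let $G=1-2/\sqrt5=0.10557\ldots$ The function $F$ is convex. Its tangent at $z=\sqrt5$ is exactly $G+z/5$. Its tangent at $z=1$ has intercept $0.2299\ldots$ and slope $0.1216\ldots$ Hence, for $z\ge0$,
$$F(z)\ge\ell(z):=\max\{G+0.12(1+z),\ G+z/5\}.$$
The only breakpoint of $\ell$ is $z=3/2$. Since $\Lambda$ is affine, it suffices to check $\Lambda\le\ell$ at $0$, at $1/\theta$, and at $3/2$ when $3/2\le1/\theta$.

- At $z=0$, (7) gives $\Lambda(0)\le0.6/e<0.221<\ell(0)$.
- At $z=1/\theta$, (7) gives $\Lambda\le1-\theta\le G+1/(5\theta)$, because $\theta+1/(5\theta)\ge2/\sqrt5$.
- At $z=3/2$, apply (6) with $a=\theta z\le1$. The terms in $m$ cancel, leaving
$$\Lambda(z)\le\frac az\,(z-1-\ln a)\le\frac{e^{z-2}}{z}<0.405<\ell(3/2).$$
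The second inequality comes from maximizing over $a>0$. ∎

### A.4 The non-dense case

**Lemma A.8.** *Suppose that $0.6\le m\le1$. Let $V=\max(L,m/e)$ and $\beta=4L(\varphi^{-2}-V)$. Then $\beta>0$, and for all $\theta>0$ and $z\in[0,1/\theta]$,*
$$\Lambda(z)\le V+\beta z .$$

*Proof.* We have $V\le1/e<\varphi^{-2}$, so $\beta>0$. Both sides are affine in $z$, and the case $z=0$ is in (7). At $z=1/\theta$, by (6) and the AM–GM inequality, it suffices to find $a\in(1/e,1]$ with
$$1-(1-a)m-V\le2\sqrt{(1+\ln a)\,\beta}.\tag{8}$$

On $[0.6,eL]$ take $a=0.7$. There the left side of (8) decreases in $m$ and the right side is constant. On $[eL,1]$ take $a=0.5$. There the left side is affine in $m$ and the right side is concave. So three evaluations complete the proof:

| $a$ | $m$ | left side of (8) | right side of (8) |
|---|---|---|---|
| $0.7$ | $0.6$ | $<0.544$ | $>0.548$ |
| $0.5$ | $eL$ | $<0.349$ | $>0.378$ |
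| $0.5$ | $1$ | $<0.133$ | $>0.138$ |

∎

### A.5 Proof of the main theorem

Take $\delta=k^{-2/3}$. Then $|D|\le k^{2/3}$, and $R'=R+L\nu$ has expectation $O(k^{-1/3})$.

Let $z=Z_T/\eta$, or $z=0$ if $\eta=0$. By (2), $0\le z\le1/\tau(T)$. With $\theta=\tau(T)$, Lemmas A.3 and A.5 show that every run satisfies
$$y_T\le\max\{L,\Lambda(z)\}+R'.\tag{9}$$
The number $m$ depends only on the instance, so we may distinguish two cases.

**Case 1: $m\le0.6$.** Since $F\ge L$, Lemma A.7 gives $y_T\le F(z)+R'$. By Lemma A.6 with $r=\varphi$,
$$\mathbb E[F(z)]\le L+L\,5^{-\varphi/2}C_\varphi=L(1+\varphi^{-2})=\varphi^{-2},$$
where we used $1+\varphi^{-2}=\sqrt5/\varphi$.

**Case 2: $m>0.6$.** Since $V\ge L$, Lemma A.8 gives $y_T\le V+\beta z+R'$. By Lemma A.6 with $r=1$,
$$\mathbb E[V+\beta z]\le V+\frac{\beta}{4L}=\varphi^{-2}.$$

In both cases,
$$\mathbb E f(S_T)\ge1-\varphi^{-2}-O(k^{-1/3})=1/\varphi-O(k^{-1/3}).$$
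This proves Theorem 1.2. ∎

## B Impossibility Result for Schedules

We prove Theorem 1.1. Let $c=1/\sqrt5$ and $\eta=1-c(k-1)/k$, and note that $\eta>c$. The ground set consists of one valuable element $d$, a set $A$ of $k-1$ ordinary elements, and a set $J$ of $n-k$ decoys. Define
$$f(S)=\min\Big\{\eta,\ \ \eta\cdot\mathbb 1[d\in S]+\frac ck|S\cap J|\Big\}+\frac ck|S\cap A| .$$
This function is monotone and submodular, and $\mathrm{OPT}=f(A\cup\{d\})=1$.

By conditioning on its randomness, we may assume that the schedule is deterministic. Call position $i$ *cheap* if $\theta_i\le c$. Let $i^*$ be the $k$-th cheap position, or $i^*=n$ if there are fewer than $k$. Put $s=i^*/n$.

**Case: $d$ arrives after position $i^*$.** This has probability $1-s$. As long as $d\notin S$ and $|S|<k$, every arriving element other than $d$ has marginal gain exactly $c/k$. So the algorithm takes the elements in the first $k$ cheap positions, and $f(S)=c$.

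**Case: $d$ arrives by position $i^*$.** This has probability $s$, and we use the bound $f(S)\le\eta+\frac ck|S\cap A|$. Elements of $A$ can be accepted only in cheap positions, of which there are at most $k+n-i^*$. Given the position of $d$, each element of $A$ is uniform over the other $n-1$ positions. Since $(k-1)/(n-1)\le k/n$, the conditional expectation of $f(S)$ is at most
$$\eta+c\,(1-s+k/n)=1-cs+c\,(1/k+k/n).$$

Combining the cases, and using $n\ge k^2$ and $2c<1$,
$$\mathbb Ef(S)\le(1-s)c+s(1-cs)+\frac1k=\frac1\varphi-\frac1{\sqrt5}\Big(s-\frac1\varphi\Big)^2+\frac1k .\qquad∎$$

The last expression also shows where an optimal curve must pass: it has to cross the level $1/\sqrt5$ at time $1/\varphi$, as GOLDEN does.

## C Instances with Small Elements

We prove Theorem 1.3. Its assumption implies $\delta\ge1/k$, so $\mathbb E\nu=O(\sqrt\delta)$.

**Part (a).** Use this $\delta$ in Section A.2. Then $D=\emptyset$, $m=1$ and $Z\equiv0$. The bound (9) holds with $z=0$, and (7) gives $y_T\le1/e+R'$. Here $\mathbb ER'=O(\sqrt\delta)$.

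**Part (b).** Let $\gamma=p/(p+1)$, and let $\tau$ be the curve of STAIRCASE. The sequence $(i/p)\gamma^i$ is nondecreasing for $1\le i\le p$, so $t\tau(t)\le\gamma^p$. Also $\tau(0)\le4\gamma^p$. By Lemma A.3, a run that is not full has loss at most $\gamma^p(1+\nu)$.

For full runs, redefine the weight as $w(t)=\gamma^{-1-pt}$. It equals $\gamma^{-i}$ at the start of block $i$, and it satisfies
$$w\tau\ge1,\qquad 0\le w'\le w,\qquad w\le4 .$$
Let $h_o=w\,(g_o-\tau)_+/k$, and let $M$ be the corresponding martingale. As in Lemma A.5, (1) gives $\mathbb E\|M\|\le8\sqrt\delta$. An eligible element has $\lambda_o\ge1$, so submodularity gives
$$\sum_{o\in\mathcal O}h_o\lambda_o\ge w\,(y-\tau)_+\ge w'(y-\tau).\tag{10}$$

Suppose that the run fills up in block $j$, and let $t^*=(j-1)/p$. Apply the pathwise identity (3) with the weight $w(\min(t,t^*))$. Each of the $k$ accepted elements contributes at least $1/k$ to the sum in (3). Each $o\in\mathcal O$ accepted by time $t^*$ contributes at least $1/k+h_o(t_o)$. With (10), we get
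$$\gamma^{-j}y_T\le\gamma^{-1}-1+\int_0^{t^*}w'\tau\,dt+\|M\|=\frac jp+\|M\|,$$
because $\gamma^{-1}-1=1/p$ and each of the first $j-1$ blocks adds $1/p$ to the integral. Therefore
$$y_T\le(j/p)\gamma^j+\|M\|\le\gamma^p+\|M\| .$$

Every run thus has loss at most $\gamma^p+\nu+\|M\|$. Taking expectations completes the proof. ∎

## D Removing the Knowledge of OPT

Suppose that GOLDEN is given a value $v\le\mathrm{OPT}$ in place of OPT. The function $\min(f,v)$ is monotone and submodular, and its optimum is $v$. The runs on $f$ and on $\min(f,v)$ make the same decisions until the run on $f$ reaches value at least $v$. By Theorem 1.2, the expected value is therefore at least $(1/\varphi-O(k^{-1/3}))\,v$.

Now use the guessing scheme of Badanidiyuru et al. (2014). For $\epsilon\in(0,1)$, let $\mu$ be the largest singleton value seen so far. Maintain one run for each power $v$ of $1+\epsilon$ in $[\mu/(1+\epsilon),\,k\mu/L]$, and return the best solution. All thresholds of the run with guess $v$ are at least $Lv/k$, so a run that starts late would have rejected every earlier element. One surviving guess lies in $(\mathrm{OPT}/(1+\epsilon),\mathrm{OPT}]$.

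This gives the ratio $1/\varphi-\epsilon-O(k^{-1/3})$ in one pass, with $O(k\log k/\epsilon)$ memory and $O(\log k/\epsilon)$ queries per element.
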